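# Agnostic Semi-supervised Learning of Two-Sided Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that two-sided disjunctions can be learned under arbitrary label noise, on every distribution, in quasi-polynomial time. With $n$ variables, of which $k$ are non-indicators, our algorithms come within $\epsilon$ of the error of the best compatible disjunction in time $k^{O(\log k)}\mathrm{poly}(n,1/\epsilon)$. The number of labels can be made independent of $n$, and the running time is preserved when compatibility holds only approximately. We also prove a matching lower bound for statistical query algorithms: complexity $\mathrm{poly}(n,1/\epsilon)$ is achievable exactly when $k\le 2^{O(\sqrt{\log n})}$.

## 1. Introduction

Labels are often scarce, and they seldom agree exactly with any simple rule. Semi-supervised learning addresses the first difficulty by assuming that the target fits the distribution of unlabeled data (Balcan & Blum, 2010). Agnostic learning addresses the second by asking for a classifier nearly as good as the best one in a class, whatever the labels are (Kearns et al., 1994). The second goal is computationally demanding. Even for disjunctions, the fastest published distribution-free algorithm takes time $2^{\tilde O(n^{1/3})}$ at constant accuracy (Diakonikolas et al., 2025).

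Regularity assumptions are usually introduced to save labels, and they tend to make computation harder. A standard example is the class of *two-sided disjunctions* (Balcan & Blum, 2005; Blum & Balcan, 2007). Some variables indicate the positive class, some indicate the negative class, and the remaining $k$ are non-indicators. Each example is assumed to contain indicators of exactly one type. Balcan et al. (2013) showed that finding a consistent and compatible hypothesis is NP-hard, and gave label-efficient algorithms for clean labels and for random classification noise. Their inferences depend on a label, or a majority of labels, revealing the truth about a variable. Adversarial noise destroys this.

In this paper we show that the same assumption makes agnostic learning far faster than it is known to be for ordinary disjunctions. From unlabeled data we compute $n\,k^{O(\log k)}$ features in which every compatible disjunction is *exactly linear*. Regression on these features gives a non-proper agnostic learner with running time $k^{O(\log k)}\mathrm{poly}(n,1/\epsilon)$ (Theorem 1). This is quasi-polynomial even with no restriction on $k$.

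We then reduce the number of labels to $k^{O(\log k)}T/\epsilon^3$, where $T$ is the number of components of the commonality graph once the non-indicators are deleted (Theorem 2). We also show that a hypothesis incompatible with an $\eta$ fraction of the data can be matched up to an additional error $O(k^3\eta)$ (Theorem 3).

Finally, we prove that no statistical query algorithm has complexity $k^{o(\log k)}\mathrm{poly}(n,1/\epsilon)$ (Theorem 4 and Corollary 2). Statistics of the unlabeled data are essential to the speedup: an algorithm that only measures correlations with the label needs complexity $2^{\Omega(\sqrt n)}$ (Theorem 5).

**Discussion:** Suppose one player holds an example and another holds a hypothesis. Naming one variable certifies the label, whichever label it is. For a total function, short certificates for both values imply a short deterministic protocol, and hence a low-rank matrix (Aho et al., 1983). Our function is partial, since an example could contain both types of indicator. Unlabeled data removes this obstacle. Once the commonality graph is fixed, the absence of such conflicts follows from two *separate* conditions: the example is a clique, and the hypothesis has no edge between its two types of indicator.

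This gives $n^{O(\log n)}$ features. To replace $n$ by $k$, we split the problem into $n$ subproblems, each of which is trivial or involves $O(k^2)$ variables. To remove $n$ from the label bound, we first contract the graph onto a small set of variables.

**Related work:** Polynomial regression learns disjunctions agnostically in time $2^{\tilde O(\sqrt n)}$ (Kalai et al., 2008), and correlational queries cannot do substantially better (Gollakota et al., 2020). The algorithm of Diakonikolas et al. (2025) separates general from correlational queries by a polynomial in the exponent. Patel (2026) and Barzilai (2026) give related separations from fixed feature maps. For our promise problem the gap is $n^{O(\log n)}$ against $2^{\Omega(\sqrt n)}$.

Several of our tools are classical. Lemma 2 is the protocol of Aho et al. (1983), in the graph form familiar from the clique versus independent set problem (Yannakakis, 1991). Lemma 3 is a variant of results on isolating highly connected subgraphs (Alon et al., 1987; Penev et al., 2016). The layering in Lemma 5 is borrowed from fault-tolerant spanners (Chechik et al., 2010). The lower bounds build on the parity arguments of Blum et al. (1994) and Feldman et al. (2015), and on the dual polynomial method of Sherstov (2011) and Gollakota et al. (2020).

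## 2. Preliminaries and Notation

We identify an example $x\in\{0,1\}^n$ with a subset of the ordered variable set $V$. A hypothesis $h$ is a partition of $V$ into positive indicators $h_+$, negative indicators $h_-$ and non-indicators $h_0$. It predicts $h(x)=1$ if $x$ meets $h_+$, and $h(x)=-1$ otherwise. Let $C_k$ be the set of hypotheses with $|h_0|\le k$. We assume $2\le k\le n$.

A set $x$ is *compatible* with $h$ if it meets exactly one of $h_+$ and $h_-$. It *conflicts* with $h$ if it meets both. Labeled examples come from an arbitrary distribution $\mathcal P$ on $\{0,1\}^n\times\{-1,1\}$ with marginal $D$. We write

$$\mathsf{err}(g)=\Pr_{(x,y)\sim\mathcal P}[g(x)\ne y],\qquad \chi(h,D)=\Pr_{x\sim D}[x\text{ is compatible with }h].$$

The learner receives $m_u$ unlabeled examples $U$ and $m_l$ labeled examples $L$, all independent. In sample bounds, $c$ is a sufficiently large absolute constant. Throughout,

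$$r=2k^2+2k,\qquad \Lambda=(r+1)^{\lfloor\log_2 r\rfloor+1}=k^{O(\log k)}.$$

### 2.1. The Commonality Graph

The commonality graph $G_{\rm com}(U)$ joins two variables if they occur together in an example of $U$. We say that $h$ *respects* a graph if no edge joins $h_+$ to $h_-$. If $\chi(h,D)=1$, then $h$ respects $G_{\rm com}(U)$. A hypothesis is applied to a graph on fewer variables by restricting the partition.

We write $\Gamma[v]$ for the set consisting of $v$ and its neighbors, and $\partial A$ for the set of vertices outside $A$ with a neighbor in $A$. A set $B$ is *inseparable* in a graph if it conflicts with no $h\in C_k$ that respects the graph. By Menger's theorem, this holds exactly when every two nonadjacent vertices of $B$ are joined by $k+1$ internally disjoint paths. It can therefore be tested in polynomial time.

### 2.2. From Features to Classifiers

A feature map $\phi:\{0,1\}^n\to\{0,1\}^d$ has *sparsity* $s\le d$ if every $\phi(x)$ has at most $s$ ones. It *represents $h$ with defect $\beta$* if some $w\in[-1,1]^d$ satisfies $|w\cdot\phi(x)|\le1$ for all $x$ and $\Pr_{x\sim D}[w\cdot\phi(x)\ne h(x)]\le\beta$.

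Our main algorithms use labels only through the following form of $L_1$ regression (Kalai et al., 2008).

**Lemma 1.** *There is a procedure $\mathrm{Fit}(\phi,L)$ with the following property. If $L$ is independent of $\phi$ and $m_l\ge c\,ds\,\epsilon^{-2}\log(2/\delta)$, then with probability at least $1-\delta$ its output $g$ satisfies $\mathsf{err}(g)\le\mathsf{err}(h)+\beta+\epsilon$ whenever $\phi$ represents $h$ with defect $\beta$. Apart from evaluating $\phi$, it takes time $\mathrm{poly}(d,m_l)$.*

*Proof.* On the cube $[-1,1]^d$, which has diameter $2\sqrt d$, the loss $\frac12|w\cdot\phi(x)-y|$ is convex, $\sqrt s$-Lipschitz and at most $s$. Run projected online gradient descent on half of $L$ and average the iterates to obtain $\hat w$. With probability $1-\delta/2$, its expected loss exceeds the minimum by $O(\sqrt{ds\log(2/\delta)/m_l})\le\epsilon/2$ (Zinkevich, 2003; Cesa-Bianchi et al., 2004). That minimum is at most $\mathsf{err}(h)+\beta$.

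For $t$ uniform in $[-1,1]$ and any real $p$, we have $\Pr_t[\mathrm{sign}(p-t)\ne y]\le\frac12|p-y|$. Hence some threshold of $\hat w\cdot\phi$ has error at most $\mathsf{err}(h)+\beta+\epsilon/2$. Thresholds have VC dimension one, so the best threshold on the other half of $L$ loses at most another $\epsilon/2$, with probability $1-\delta/2$. □

## 3. Agnostic Semi-supervised Learning

We make no attempt to identify the non-indicators. We build one feature map that serves all compatible hypotheses at once, and let regression choose the weights.

### 3.1. Learning in Quasi-polynomial Time

We first handle a small graph $H$ by building a tree. Each node other than a positive leaf carries a set $A$ of candidate positive indicators, and the root carries all vertices of $H$. A node with $A=\emptyset$ is a *negative leaf*.

At a node with $A\neq\emptyset$, call a vertex $u$ of $H$, whether or not it lies in $A$, *low* if $|\Gamma[u]\cap A|\le|A|/2$ and *high* otherwise. The node has one child for every $u$. This child carries $A\cap\Gamma[u]$ if $u$ is low and $A\setminus\Gamma[u]$ if $u$ is high. The node has one further child, which is a *positive leaf*.

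Examples and hypotheses each *allow* certain children of a node.

- If $x$ contains a low vertex, it allows only the child of its first low vertex. Otherwise it allows the children of all high vertices, and the positive leaf.
- A hypothesis $h$ allows the children of all low vertices. It also allows the child of the first high vertex in $h_-$, or the positive leaf if $h_-$ has no high vertex.

The *tree features* $\phi^H$ have one coordinate per leaf. The coordinate equals one if $x$ allows every step on the path to that leaf, and zero otherwise.

**Lemma 2.** *If $H$ has at most $r$ vertices, then $\phi^H$ has at most $\Lambda$ coordinates. For every $h$ respecting $H$ there is a vector $w$ with entries in $\{-1,0,1\}$ such that $|w\cdot\phi^H(x)|=1$ for every vertex set $x$, and $w\cdot\phi^H(x)=h(x)$ for every clique $x$ compatible with $h$.*

*Proof.* Every step ends at a positive leaf or at least halves $|A|$. The depth is thus at most $\lfloor\log_2r\rfloor+1$, and there are at most $\Lambda$ leaves.

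Give a leaf its sign as weight if $h$ allows its whole path, and weight zero otherwise. At each internal node, exactly one child is allowed by both $x$ and $h$. So $w\cdot\phi^H(x)$ is the sign of the unique leaf whose path both allow.

Let $x$ be a compatible clique. Along this path we always have $x\cap h_+\subseteq A$. Indeed, a low step uses some $u\in x$, so $x\subseteq\Gamma[u]$. A high step uses some $u\in h_-$, so $\Gamma[u]$ misses $h_+$.

At a negative leaf it follows that $x\cap h_+=\emptyset$, and so $h(x)=-1$. At the parent of a positive leaf, every vertex of $x$ is high and every vertex of $h_-$ is low. Then $x\cap h_-=\emptyset$, and compatibility gives $h(x)=1$. □

The next lemma reduces every graph to this case. Call $v$ a *pivot* if $|\Gamma[v]|\le r$ or $\Gamma[v]$ is inseparable.

**Lemma 3.** *Every nonempty graph has a pivot.*

*Proof.* Choose a smallest nonempty vertex set $A$ with $|\partial A|\le2k$. The whole vertex set qualifies, so one exists. If $|A|\le2k^2$, then every $v\in A$ has $|\Gamma[v]|\le r$.

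Otherwise, call a vertex of $\partial A$ *weak* if it has at most $k$ neighbors in $A$. At most $2k^2$ vertices of $A$ have a weak neighbor, so some $v\in A$ has none. Suppose that $\Gamma[v]$ conflicts with some $h\in C_k$ respecting the graph.

A vertex of $\Gamma[v]\cap h_+$ either lies in $A$ or has more than $k$ neighbors there. In the second case one of those neighbors is outside $h_0$, and hence in $h_+$. Thus $A$ meets $h_+$, and for the same reason it meets $h_-$.

By symmetry we may assume $|\partial A\cap h_+|\le k$. Then $A\cap h_+$ is a nonempty proper subset of $A$. Its boundary lies in $h_0\cup(\partial A\cap h_+)$, which has at most $2k$ vertices. This contradicts the choice of $A$, so $\Gamma[v]$ is inseparable. □

Algorithm 1 deletes pivots one at a time and assigns each example to the first of its variables to be deleted.

> **Algorithm 1** Building features from a graph
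>
> **Input:** graph $G$ on $n'$ vertices, parameter $k$
>
> 1. Set $G_1=G$.
> 2. For $i=1,\dots,n'$, find a pivot $v_i$ of $G_i$. Let $B_i$ be $\Gamma[v_i]$ in $G_i$, and set $G_{i+1}=G_i-v_i$.
> 3. If $|B_i|\le r$, let block $i$ consist of the tree features of $G[B_i]$. Otherwise let it be a single feature equal to one.
> 4. For a nonempty clique $x$, take the least $i$ with $v_i\in x$. Define $\Phi_G(x)$ by evaluating block $i$ on $x$ and setting all other blocks to zero. For every other $x$, set $\Phi_G(x)=0$.
>
> **Output:** the map $\Phi_G$

**Lemma 4.** *The map $\Phi_G$ has dimension at most $n'\Lambda$ and sparsity at most $\Lambda$. It can be built and evaluated in time $\Lambda\,\mathrm{poly}(n')$. For every $h\in C_k$ respecting $G$ there is a vector $w$ with entries in $\{-1,0,1\}$ such that $|w\cdot\Phi_G(x)|\le1$ for all $x$, and $w\cdot\Phi_G(x)=h(x)$ for every clique $x$ compatible with $h$.*

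*Proof.* Pivots exist by Lemma 3 and can be recognized in polynomial time, so the size and time bounds follow from Lemma 2. A clique assigned to block $i$ is contained in $B_i$. If $|B_i|\le r$, take the weights of Lemma 2 on that block.

Otherwise $B_i$ is inseparable in $G_i$, which $h$ respects. Then $B_i$ contains at most one type of indicator, and every compatible subset of $B_i$ has that type as its label. Use the type as the weight, or zero if $B_i\subseteq h_0$. □

**Theorem 1.** *For any distribution $\mathcal P$, let $G=G_{\rm com}(U)$ and suppose*

$$m_u\ge\frac2\epsilon\Big(n^2+\ln\frac2\delta\Big),\qquad m_l\ge\frac{c\,n\Lambda^2}{\epsilon^2}\log\frac2\delta .$$

*Then with probability at least $1-\delta$, the classifier $g=\mathrm{Fit}(\Phi_G,L)$ satisfies $\mathsf{err}(g)\le\mathsf{err}(h)+\epsilon$ for every $h\in C_k$ with $\chi(h,D)=1$. At these sample sizes the running time is $k^{O(\log k)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

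*Proof.* **Representation:** There are at most $e^{n^2}$ graphs on $V$. If the non-cliques of a fixed graph have probability more than $\epsilon/2$, then $U$ avoids them with probability at most $e^{-\epsilon m_u/2}$. Every example of $U$ is a clique of $G$, so with probability $1-\delta/2$ the non-cliques of $G$ have probability at most $\epsilon/2$. Each $h$ in the statement respects $G$. By Lemma 4, it is represented with defect $\epsilon/2$.

**Generalization Error and Running Time:** Apply Lemma 1 with $d\le n\Lambda$, $s\le\Lambda$, accuracy $\epsilon/2$ and failure probability $\delta/2$. The time bound follows from Lemmas 1 and 4. □

The algorithm can also be run with statistical queries (Kearns, 1998). Estimate each $\Pr[x_i=x_j=1]$ with tolerance $\epsilon/(4n^2)$, and include the edge when the estimate exceeds the tolerance. Included edges have positive probability, so every fully compatible hypothesis respects the graph. The non-cliques have probability at most $\epsilon/2$.

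For Fit, estimate each coordinate of the expected subgradient with tolerance $\epsilon/(cd)$, and select the threshold from a grid of spacing $\epsilon/c$. The number of queries and the inverse tolerance are both $k^{O(\log k)}\mathrm{poly}(n,1/\epsilon)$.

Since $k=n$ is permitted, the variables may stand for any family of rules. Taking one variable for each conjunction of at most $\ell$ literals gives the following.

**Corollary 1.** *For every $\mathcal P$, one can learn in time $n^{O(\ell^2\log n)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$ to within $\epsilon$ of the best classifier $f$ such that both $f$ and its negation agree with width-$\ell$ DNF formulas on the support of $D$.*

### 3.2. Label Complexity Independent of the Dimension

We now contract the graph before building features. Contraction can create a few conflicting sets, so we need a way to remove them without knowing $h$.

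The procedure $\mathrm{Filter}(\mathcal A,b)$ receives a list $\mathcal A$ of subsets of a variable set $W$, possibly with repetitions. It maintains $b+1$ graphs on $W$, initially with no edges, and examines the members of $\mathcal A$ in turn. If the current member contains a pair that is not inseparable in one of the graphs, it adds one such pair as an edge to that one graph and *sets the member aside*. Otherwise it keeps the member.

**Lemma 5.** *Filter runs in time polynomial in its input size and $b$, and has the following properties.*

1. *If $h\in C_k$ conflicts with at most $b$ members of $\mathcal A$, then it conflicts with no kept member.*
2. *Every $W'\subseteq W$ contains at most $2(k+1)(b+1)|W'|$ of the members set aside.*

*Proof.* Each member contributes at most one edge. So one of the graphs receives no edge from a conflicting member, and $h$ respects that graph at all times. A kept member was inseparable in it when examined, which proves the first claim.

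None of the graphs has a $(k+2)$-connected subgraph. If one did, the endpoints of the last edge added to that subgraph would already have been joined by $k+1$ internally disjoint paths, and the edge would not have been added.

Mader's theorem states that a graph of average degree at least $4j$ has a $(j+1)$-connected subgraph (Diestel, 2017, Theorem 1.4.3). Hence each of our graphs has at most $2(k+1)|W'|$ edges inside $W'$. Each member contained in $W'$ and set aside accounts for a different such edge. □

We also use a standard way of cutting a tree whose vertices have nonnegative weights of total at least $\rho$. Root the tree. While the remaining weight is at least $\rho$, choose a deepest vertex whose remaining subtree has weight at least $\rho$, call it a *center*, and delete that subtree.

Each center accounts for weight at least $\rho$. The components of the original tree minus the centers, which we call *pieces*, each have weight less than $\rho$. Assign every piece to an adjacent center, and every center to itself.

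A piece usually has the same type as its center, unless the center is a non-indicator. Algorithm 2 therefore builds $k+1$ disjoint sets of centers, at least one of which consists only of indicators. The symbols $e_v$ and $e_R$ below denote unit vectors on fresh coordinates.

> **Algorithm 2** Agnostic learning with few labels
>
> **Input:** samples $U$ and $L$, parameters $k,T,\epsilon$
>
> Set $G=G_{\rm com}(U)$, $W=\emptyset$ and $\rho=\epsilon/(4(k+T))$. For $j=1,\dots,k+1$:
>
> 1. Let the *anchor* of $x\not\subseteq W$ be the first variable of $x\setminus W$. Weight each variable by the fraction of $U$ anchored at it.
> 2. Call a component of $G-W$ *heavy* if its weight is at least $\rho$, and *light* otherwise. Cut a spanning tree of each heavy component as above. Let $S_j$ be the set of all centers.
> 3. Run Filter with $b=k$ on the boundaries $\partial R\subseteq W$, taken in $G$, of the light components $R$. Form $H$ from $G[W]$ by making each kept boundary a clique.
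> 4. Define $\phi_j(x)$ to be
>    - $\Phi_H(x)$, if $x\subseteq W$;
>    - $e_v$, if the anchor is assigned to the center $v$;
>    - $e_R$, if the anchor is in a light component $R$ whose boundary was set aside;
>    - $\Phi_H(\partial R)$, if the anchor is in any other light component $R$.
> 5. Set $W=W\cup S_j$.
>
> **Output:** $\mathrm{Fit}((\phi_1,\dots,\phi_{k+1}),L)$

**Theorem 2.** *For any distribution $\mathcal P$ and any $1\le T\le n$, sample sizes*

$$m_u=O\Big(\frac{n^2+\log(2/\delta)}{\epsilon^2}\Big),\qquad m_l=\frac{k^{O(\log k)}\,T}{\epsilon^3}\log\frac2\delta$$

*suffice for the following. With probability at least $1-\delta$, the output $g$ of Algorithm 2 satisfies $\mathsf{err}(g)\le\mathsf{err}(h)+\epsilon$ for every $h\in C_k$ such that $\chi(h,D)=1$ and $G_{\rm com}(U)-h_0$ has at most $T$ components. The running time is $k^{O(\log k)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

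*Proof.* **Representation:** Fix such an $h$. The sets $S_j$ are disjoint, so one of them misses $h_0$. We work in that round, with its $W$ and $H$, and give weight zero to the features of all other rounds.

A light component $R$ that misses $h_0$ is connected, so its variables have a single type. Its boundary contains no indicator of the other type. At most $k$ components meet $h_0$, so at most $k$ boundaries conflict with $h$. By Lemma 5, $h$ respects $H$.

Use the weights of Lemma 4 on the coordinates of $\Phi_H$. Give $e_v$ the type of $v$. Give $e_R$ the type of $R$ if $R$ misses $h_0$, and zero otherwise. The resulting linear function has absolute value at most one everywhere.

Let $Y$ be the union of the pieces and light components that meet $h_0$, together with the remaining light components that satisfy $\partial R\subseteq h_0$. There are at most $k$ sets of the first kind. Those of the second kind are components of $G-h_0$, so there are at most $T$ of them. Thus $Y$ has weight at most $(k+T)\rho=\epsilon/4$.

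Let $x$ be a compatible clique of $G$ that is not anchored in $Y$. If $x\subseteq W$, Lemma 4 gives the value $h(x)$. Otherwise its anchor is an indicator, of type $h(x)$, and there are three cases.

- The anchor is in a heavy component. It is then joined to its center by a path of indicators, so the center has type $h(x)$.
- The anchor is in a light component $R$ whose boundary was set aside. The weight of $e_R$ is then $h(x)$.
- The anchor is in another light component $R$. Then $\partial R$ is a clique of $H$ that contains an indicator, and all its indicators have type $h(x)$. Lemma 4 gives the value $h(\partial R)=h(x)$.

**Generalization Error:** On the support of $D$, the representation can fail only if $x$ is not a clique of $G$ or is anchored in $Y$. This event has frequency at most $\epsilon/4$ in $U$. It is determined by $(G,W,Y)$, so it belongs to a fixed family of $2^{O(n^2)}$ events. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ all their frequencies are accurate to $\epsilon/4$. The defect is then at most $\epsilon/2$ for every $h$ in the statement. Apply Lemma 1 with accuracy $\epsilon/2$ and failure probability $\delta/2$.

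**Sample Complexity and Running Time:** In every round $|S_j|\le1/\rho$ and $|W|\le k/\rho$. By Lemmas 4 and 5, the dimension of $\phi_j$ is at most

$$|W|\Lambda+1/\rho+2(k+1)^2|W| .$$

The full map therefore has dimension $k^{O(\log k)}T/\epsilon$ and sparsity at most $(k+1)\Lambda$, which gives the stated $m_l$. Every step is polynomial in $n$, $\Lambda$ and the sample sizes. □

The parameter $T$ is the one used by Balcan et al. (2013). Linear dependence on it is unavoidable, since $T$ singleton examples can be labeled arbitrarily by compatible hypotheses.

## 4. Approximate Compatibility

One conflicting example is enough to put a false edge in the commonality graph. Filter removes all such examples, but it may set aside most of the sample in doing so. However, Lemma 5 shows that the examples set aside can be spread thinly over the variables. If we represent each by a single variable, few will be represented by a non-indicator.

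Let $\bar x$ consist of the first $k+1$ variables of $x$, or all of them if there are fewer. If $x$ is compatible with $h\in C_k$, then so is $\bar x$, and $h(\bar x)=h(x)$.

> **Algorithm 3** Learning with incompatible examples
>
> **Input:** samples $U$ and $L$, parameters $k,\eta,\epsilon$
>
> 1. Set $\epsilon'=\epsilon/(8(k+1)^3)$ and $b=\lfloor(\eta+\epsilon')m_u\rfloor$.
> 2. Run Filter with parameter $b$ on the sets $\bar x$, $x\in U$. Let $G$ be the commonality graph of the kept sets, and let $\mathcal B$ be the list of those set aside.
> 3. Repeatedly delete a variable lying in the fewest remaining members of $\mathcal B$, together with those members. Let $\pi$ be the order of deletion.
> 4. Set $\phi(x)=\Phi_G(\bar x)$ if $\bar x$ is a clique of $G$. Otherwise set $\phi(x)=e_v$, where $v$ is the first variable of $\bar x$ in the order $\pi$.
>
> **Output:** $\mathrm{Fit}(\phi,L)$

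**Theorem 3.** *For any distribution $\mathcal P$ and any $\eta\in[0,1]$, suppose $m_u\ge c\,k^6\epsilon^{-2}(n^2+\log(2/\delta))$ and $m_l\ge c\,n\Lambda^2\epsilon^{-2}\log(2/\delta)$. Then with probability at least $1-\delta$, the output of Algorithm 3 satisfies*

$$\mathsf{err}(g)\le\mathsf{err}(h)+2(k+1)^3\eta+\epsilon$$

*for every $h\in C_k$ with $\chi(h,D)\ge1-\eta$. The running time is as in Theorem 1.*

*Proof.* **Uniform Convergence:** Consider the events that $x$ is incompatible with a given hypothesis. Consider also the events $E(G,\pi,Z)$ that $\bar x$ is not a clique of $G$ and its first variable under $\pi$ lies in $Z$. Over all hypotheses, graphs, orders and sets there are $2^{O(n^2)}$ such events. With probability $1-\delta/2$, all their frequencies in $U$ are accurate to $\epsilon'$. Assume this, and fix $h$ as in the statement.

**Representation:** At most $b$ of the sets given to Filter conflict with $h$, so $h$ respects $G$. Use the weights of Lemma 4 on $\Phi_G$. Give $e_v$ the type of $v$, or zero if $v\in h_0$. This linear function is bounded by one in absolute value, and equals $h(x)$ on every compatible $x$ outside $E(G,\pi,h_0)$.

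**Generalization Error:** Suppose the variables $W'$ remain in Step 3. All remaining members of $\mathcal B$ lie in $W'$ and have size at most $k+1$. By Lemma 5 and averaging, the next variable lies in at most $2(k+1)^2(b+1)$ of them.

Every non-clique $\bar x$ with $x\in U$ belongs to $\mathcal B$. Since $1/m_u\le\epsilon'$, the event $E(G,\pi,h_0)$ has frequency at most $2k(k+1)^2(\eta+2\epsilon')$. The defect is therefore at most

$$\eta+2k(k+1)^2(\eta+2\epsilon')+\epsilon'\le2(k+1)^3\eta+\epsilon/2 .$$

Apply Lemma 1 with $d\le n(\Lambda+1)$, $s\le\Lambda$, accuracy $\epsilon/2$ and failure probability $\delta/2$. The time bound follows from Lemmas 1, 4 and 5. □

## 5. Lower Bounds

A *statistical query* is a function $\psi(x,y)$ with values in $[-1,1]$. It is answered with any number within the tolerance of $\mathrm E_{\mathcal P}[\psi]$. It is *correlational* if it has the form $y\varphi(x)$. An algorithm must succeed with probability at least $2/3$ for all valid answers. Its *complexity* is the larger of the number of queries and the inverse tolerance.

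### 5.1. The Quasi-polynomial Bound Is Tight

We construct a two-sided disjunction whose variables each describe $K$ hidden bits, but which is correlated with the parity of $K^2$ hidden bits.

**Theorem 4.** *Let $K\ge2$ be a power of two, $M=K^2$, $N\ge2^{10}$, and $(8N)^K\le k\le n$. There is a distribution $D$ with the following property. Suppose a statistical query algorithm of tolerance $N^{-M/8}$ comes within $\epsilon=2^{-M-1}$ of the best $h\in C_k$ with $\chi(h,D)=1$, for every $\mathcal P$ with marginal $D$. Then it makes at least $\frac12N^{M\sqrt N/8}$ queries.*

*Proof.* **A Formula with Short Certificates:** Let $1$ denote true and $-1$ false. Define $F_0(z)=z$ and $F_{t+1}=(F_t\wedge F_t)\vee(F_t\wedge F_t)$, where the four copies use disjoint inputs. Let $F=F_{\log_2K}$, which has $M$ inputs.

For each $\sigma\in\{-1,1\}$ there is a family $\mathcal J_\sigma$ of $K$-element sets such that $F(z)=\sigma$ exactly when $z$ is identically $\sigma$ on some member. To certify true, choose one conjunction and certify both its children. To certify false, choose and certify one child of each conjunction. The family sizes obey $c_0=1$ and $c_{t+1}\le4c_t^2$, so $|\mathcal J_\sigma|\le4^{K-1}$.

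If $F_t$ has $a$ satisfying assignments on $m$ inputs, then $F_{t+1}$ has $2^{4m}-(2^{2m}-a^2)^2$. By induction this number is odd. A sum of an odd number of signs is nonzero, so for uniform $z$,

$$\Big|\mathrm E\Big[F(z)\prod_iz_i\Big]\Big|=2^{1-M}\Big|\sum_{z:F(z)=1}\prod_iz_i\Big|\ge2^{1-M}.$$

Let $\zeta$ be the sign of this expectation.

**The Learning Problem:** Fix an alphabet $\Sigma$. Create a variable $(\sigma,J,a)$ for every $\sigma$, $J\in\mathcal J_\sigma$ and $a\in\Sigma^J$. There are at most $(4|\Sigma|)^K$ of these. For $u\in\Sigma^M$, let $x(u)$ consist of all the variables $(\sigma,J,u_J)$. Let $D$ be the law of $x(u)$ for uniform $u$. Any further variables never occur, and are made negative indicators.

Given balanced functions $\theta_1,\dots,\theta_M:\Sigma\to\{-1,1\}$, put $z_i=\theta_i(u_i)$. Then $z$ is uniform. Define $h$ by making $(\sigma,J,a)$ an indicator of type $\sigma$ if $\theta_i(a_i)=\sigma$ for all $i\in J$, and a non-indicator otherwise. Then $\chi(h,D)=1$ and $h(x(u))=F(z)$. With the label $y=\zeta\prod_iz_i$,

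$$\mathsf{err}(h)\le\tfrac12-2^{-M}.\tag{1}$$

**Queries Reveal Little:** Take $\Sigma=[N]\times\{-1,1\}$, so that $h\in C_k$. Let $\theta_i(a,b)=b\,\xi_{i,a}$ for independent uniform signs $\xi_{i,a}$.

For a fixed $\varphi$ bounded by one, the correlation $p(\xi)=\mathrm E_u[y\varphi(x(u))]$ is a multilinear polynomial of degree at most $M$. It has at most $N^M$ coefficients, each at most $N^{-M}$ in absolute value. Thus $\|p\|_2\le N^{-M/2}$.

Hypercontractivity gives $\|p\|_q\le(q-1)^{M/2}\|p\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). With $q=\sqrt N$ we get $\|p\|_q\le N^{-M/4}$, and Markov's inequality yields

$$\Pr_\xi\big[|p(\xi)|>N^{-M/8}\big]\le N^{-M\sqrt N/8}.\tag{2}$$

Every query can be written as $\psi_0(x)+y\varphi(x)$ with $|\varphi|\le1$. Fix the coins of a $Q$-query algorithm and answer each query with $\mathrm E_D[\psi_0]$. The queries and the output $g$ then do not depend on $\xi$.

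Apply (2) to the queries and to $g$. Except with probability $(Q+1)N^{-M\sqrt N/8}$, all the answers are valid and

$$\mathsf{err}(g)\ge\tfrac12-\tfrac12N^{-M/8}>\tfrac12-2^{-M-1}.$$

By (1), this is a failure. Averaging over the coins gives $(Q+1)N^{-M\sqrt N/8}\ge2/3$, which implies the claim. □

**Corollary 2.** *No statistical query algorithm attains the error guarantee of Theorem 1 with complexity $k^{o(\log k)}\mathrm{poly}(n,1/\epsilon)$. For $k=k(n)$, complexity $\mathrm{poly}(n,1/\epsilon)$ is attainable if and only if $\log k=O(\sqrt{\log n})$.*

*Proof.* The upper bound was given after Theorem 1. For the lower bounds, suppose the complexity is at most $k^{o(\log k)}(n/\epsilon)^a$, for an integer $a\ge1$, along a sequence with $\log n=o(\log^2k)$. This covers both claims.

Fix $N=2^{16(a+1)}$, and let $K$ be the largest power of two with $(8N)^K\le k$. Then $M=\Theta(\log^2k)$. At $\epsilon=2^{-M-1}$ the complexity is at most $2^{aM+o(M)}$, which is eventually less than $N^{M/8}=2^{2(a+1)M}$. This contradicts Theorem 4. □

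Theorem 4 also bears on the number of labels. Fix $K$, and hence $\epsilon$, and let $n=k=(8N)^K$ grow. An algorithm with tolerance $n^{-K/16}$, the accuracy offered by about $n^{K/8}$ labels, needs $2^{n^{\Omega(1/K)}}$ queries. An exhaustive search needs only $O(n/\epsilon^2)$ labels.

The same construction applies to unrestricted algorithms.

**Corollary 3.** *Suppose the error guarantee of Theorem 1 can be attained for $k=n$ in time $\mathrm{poly}(n,1/\epsilon)$. Let $m=K^3$ with $K$ a power of two. Then a random parity on $m$ uniform bits, with noise rate $1/4$, can be distinguished from random labels in time $2^{O(m^{2/3})}$.*

*Proof.* Take $\Sigma=\mathbb F_2^K$, split the $m$ bits into $M$ blocks, and let $\theta_i$ be the parity restricted to block $i$. With probability at least $1-K^22^{-K}$, every $\theta_i$ is balanced. After multiplying the labels by $\zeta$, the hypothesis above has error at most $\frac12-2^{-M-1}$. Under random labels every classifier has error $\frac12$. Run the learner with $\epsilon=2^{-M-2}$ and test its output on $2^{O(M)}$ fresh examples. Both $n$ and $1/\epsilon$ are $2^{O(K^2)}$. □

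For comparison, the algorithm of Blum et al. (2003) for this problem takes time $2^{O(m/\log m)}$.

### 5.2. Unlabeled Statistics Are Necessary

**Theorem 5.** *Let $n=8m$ and $k=4m$. Suppose an algorithm uses only correlational queries, and finds a classifier of error at most $0.4$ whenever some $h\in C_k$ has $\chi(h,D)=1$ and $\mathsf{err}(h)\le1/4$. Then its complexity is $2^{\Omega(\sqrt n)}$.*

*Proof.* **Construction:** A polynomial that approximates OR on $\{0,1\}^m$ to within $1/3$ must have degree at least $\Delta=\Omega(\sqrt m)$ (Nisan & Szegedy, 1994). By linear programming duality there is a function $\omega:\{0,1\}^m\to\mathbb R$ with $\sum|\omega|=1$ and $\omega(0)\ge1/3$ that is orthogonal to all polynomials of degree less than $\Delta$. In particular $\sum\omega=0$. For $z=(z',z'')\in\{0,1\}^{2m}$, put

$$\nu(z)=\frac{\mathbf 1[z'=0]\,\omega(z'')-\omega(z')\,\mathbf 1[z''=0]}{2-2\omega(0)} .$$

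Then $\sum|\nu|=1$, and $\nu$ is orthogonal to all polynomials of degree less than $\Delta$. On its support, exactly one of $z'$ and $z''$ is nonzero.

The variables are the pairs $(i,a)\in[2m]\times\mathbb F_2^2$. Choose independent, uniformly random, nonconstant affine maps $\theta_i:\mathbb F_2^2\to\mathbb F_2$. If $\theta_i(a)=0$, make $(i,a)$ a non-indicator. Otherwise make it positive for $i\le m$ and negative for $i>m$. This defines $h\in C_k$.

To draw an example, sample $z$ with probability $|\nu(z)|$, and choose each $u_i$ uniformly from $\theta_i^{-1}(z_i)$. Set $x(u)=\{(i,u_i):i\le 2m\}$ and $y=\mathrm{sign}\,\nu(z)$. Then $\chi(h,D)=1$ and $\mathrm E[yh(x)]=\omega(0)/(1-\omega(0))\ge1/2$. So $\mathsf{err}(h)\le1/4$.

**Queries Reveal Little:** Let $c_S=\sum_z\nu(z)(-1)^{\sum_{i\in S}z_i}$. Then $|c_S|\le1$, and $c_S=0$ when $|S|<\Delta$. For $\varphi$ bounded by one, Fourier inversion gives

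$$\mathrm E[y\varphi(x)]=\sum_Sc_S\ \mathrm E_{u\text{ uniform}}\Big[\varphi(x(u))\,(-1)^{\sum_{i\in S}\theta_i(u_i)}\Big].$$

The random constant terms of the $\theta_i$ make distinct summands orthogonal. Up to sign, the expectation in summand $S$ is a Fourier coefficient of $u\mapsto\varphi(x(u))$. Its frequency is uniform among the $3^{|S|}$ frequencies that are nonzero in exactly the blocks of $S$. Parseval's identity gives $\mathrm E_\theta\big[(\mathrm E[y\varphi(x)])^2\big]\le3^{-\Delta}$.

Hence the correlation exceeds $3^{-\Delta/4}$ in absolute value with probability at most $3^{-\Delta/2}$. Answer every query with zero, and apply this bound to the queries and the output as in Theorem 4. For large $m$, an algorithm of tolerance $3^{-\Delta/4}$ needs $\Omega(3^{\Delta/2})$ queries. □

## 6. Discussion

Our results show that a compatibility assumption can save running time as well as labels. They determine the statistical query complexity of agnostically learning two-sided disjunctions among bounds polynomial in $n$ and $1/\epsilon$. The matching lower bound uses an accuracy that shrinks with $k$. For fixed $\epsilon$, Theorem 4 gives only $k^{\Omega(\sqrt{\log(1/\epsilon)})}$, and we do not know whether each fixed accuracy can be reached in polynomial time.

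A second question is whether the factor $k^3$ in Theorem 3 can be replaced by a constant. Doing so with statistical queries would have consequences in communication complexity. If a function and its complement both have short Arthur–Merlin protocols, then fixing the coins and taking one variable per rectangle turns most columns of its matrix into nearly compatible two-sided disjunctions. Since parities are hard for statistical queries, a quasi-polynomial learner for constant $\eta$ would give a polynomial Arthur–Merlin lower bound for inner product. Explicit lower bounds in that model are a long-standing challenge (Göös et al., 2018).
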